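# Power Laws of Optimal Unimodal Population Codes for Control and Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensory populations serve both to perceive a moving stimulus and to steer it. Numerical studies of homogeneous Gaussian populations suggest that the two tasks call for different codes. We solve both design problems to leading order in the number $M$ of Poisson neurons. We optimise over all unimodal tuning curves with rates between zero and a fixed peak and, for control, over all controllers. The stimulus is the scalar position of a stable linear system of any order, with noise and control acting on the highest derivative, and costs are quadratic long-run averages. We prove that the optimal error or excess cost is asymptotic to a constant times $M^{-\gamma}$, with an explicit task-dependent exponent. The tuning flanks of every asymptotically optimal code are distributed as the power $1/(1+\gamma)$ of the stimulus density. For a stochastic oscillator, position estimation gives the rate $M^{-6/5}$ and the power $5/11$, whereas control gives $M^{-2/5}$ and $5/7$. The leading constant is explicit up to a universal factor, which we characterise variationally.

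## 1 Introduction

An animal that tracks a moving object, or holds a limb near a target, learns about it only through spikes. The number of sensory neurons and their firing rates are limited, so the arrangement of tuning curves limits how well either task can be done. Optimal feedback control is a standard account of the motor side of this problem [1], and efficient coding is a standard account of the sensory side. Joining them requires optimising the code and the controller together.

Susemihl, Meir and Opper [2] did this for dense homogeneous populations with Gaussian tuning, where the filter is exactly Gaussian and certainty equivalence holds [3, 4]. They found numerically that the best tuning widths for control and estimation differ when the horizon is finite or the cost is anisotropic. Outside this family there are two obstacles. The filter is in general infinite-dimensional, so heterogeneous populations have been treated by approximations [5]. The controller can also gather information by moving the state to where neurons are dense, which is the dual effect of control [6].

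For static stimuli, arguments based on Fisher information predict that neurons should be allocated according to a power of the stimulus density [7, 8, 9]. Such arguments can fail when few spikes are available [10, 11], and binary tuning curves can then be optimal [12]. Classical small-noise filtering theory [13] also assumes a smooth observation model. We will see that the best codes for a moving stimulus lie outside this smooth regime, however large the population.

Here we find the large-population optimum over all unimodal tuning curves with bounded rates. The neurons observe the position of a stable linear system of order $k$ that is driven through its highest derivative. Writing $p$ for the density of the position during the task, the results are as follows.

| System | Task | Optimal error or excess cost | Density of tuning flanks |
|---|---|---|---|
| Ornstein–Uhlenbeck, $k=1$ | either | $M^{-2/3}$ | $p^{3/5}$ |
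| Oscillator, $k=2$ | position estimation | $M^{-6/5}$ | $p^{5/11}$ |
| Oscillator, $k=2$ | control | $M^{-2/5}$ | $p^{5/7}$ |
| Order $k$ | position estimation | $M^{-(4k-2)/(2k+1)}$ | $p^{(2k+1)/(6k-1)}$ |
| Order $k$ | control | $M^{-2/(2k+1)}$ | $p^{(2k+1)/(2k+3)}$ |

Our upper and lower bounds agree in the leading constant, which is what determines the last column. The lower bound covers controllers that exploit the dual effect. To our knowledge, no such sharp limit was known for dynamic population codes, in open or closed loop.

The result is an analogue of Zador's theorem in quantisation [14, 15], and we borrow the Lagrangian viewpoint of [16]. Our local limit is related to the Poisson limits of estimation with discontinuous densities [17]. The main new difficulty is to bound the memory of the filter and the influence of the controller uniformly over codes.

Section 1.1 sets up the problem. Section 2 reduces both tasks to a filtering problem on a short time window. Section 3 states and proves the power laws and compares the two optimal codes. Section 4 discusses their scope.

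### 1.1 Codes, Tasks and Costs

The state is $X_t=(y_t,y'_t,\dots,y_t^{(k-1)})^\top$, with $k\ge1$, and it obeys

$$dX_t=(AX_t+BU_t)\,dt+\sigma B\,dW_t,\qquad B=(0,\dots,0,1)^\top .$$

Here $\sigma>0$, $W$ is a scalar Brownian motion, and $A$ is a companion matrix whose eigenvalues have negative real parts. The initial state has the stationary law of the uncontrolled system.

A *code* consists of $M$ fixed tuning curves $\lambda^m:\mathbb R\to[0,\phi]$, and neuron $m$ fires with intensity $\lambda^m(y_t)$. Each curve is *unimodal*, meaning that its superlevel sets are intervals. This allows Gaussian and sigmoidal curves of any width, height and position. A code is *binary* if every curve has the form $\phi\mathbf 1_I$ for an interval $I$. We describe the allocation of neurons by the *flank measure*

$$n(dy)=\tfrac12\sum_m|d\lambda^m(y)|,\qquad n(\mathbb R)\le M\phi ,$$

where derivatives are distributional. For narrow bumps of full height, $n/(M\phi)$ is essentially the distribution of preferred stimuli.

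**Estimation.** Set $U=0$ and fix $0\le j<k$. The cost of a code is

$$\mathcal E=\limsup_{t\to\infty}\frac1t\int_0^t \mathbf E\operatorname{Var}\big(y^{(j)}_s\mid\text{spikes up to }s\big)\,ds .$$

Position estimation is the case $j=0$. For estimation we put $w=1$ and $A_*=A$.

**Control.** Fix $Q\succeq0$ with $Q\ne0$, and $R>0$. With the state fully observed, the optimal control for the running cost $X^\top QX+RU^2$ is $-KX$, where $K=(K_0,\dots,K_{k-1})=R^{-1}B^\top S$ and $S$ is the stabilising solution of the Riccati equation. Its average cost is $J_0=\sigma^2B^\top SB$. The cost of a code is the excess

$$\mathcal E=\inf_U\limsup_{t\to\infty}\frac1t\,\mathbf E\int_0^t\big(X_s^\top QX_s+RU_s^2\big)\,ds-J_0 ,$$

where $U$ may be any causal function of the spikes. For control we put

$$j=k-1,\qquad w=RK_{k-1}^2,\qquad A_*=A-BK .$$

We have $w>0$. Otherwise $SB=0$ and $K=0$, so $Q^{1/2}e^{At}B=0$ for all $t$, and controllability would give $Q=0$.

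For either task, let $\pi$ be the stationary law of $dX=A_*X\,dt+\sigma B\,dW$, which is a nondegenerate Gaussian. Let $p$ be its position marginal and $\Sigma$ the variance of $p$. Finally, set

$$a=2(k-j)-1,\qquad b=k+\tfrac12,\qquad \gamma=a/b .$$

In all proofs we rescale $X$ and $U$ so that $\sigma=1$.

## 2 Stochastic Control and Local Filtering

Fix a small time scale $\tau$ and put $\Delta=\tau^{k-1/2}$. We call $\tau^{k-i-1/2}$ the *natural unit* of $y^{(i)}$. The *free dynamics* is $dy^{(k-1)}=dW$. Started at $x$, it has the solution

$$y_t=P_x(t)+\Delta\,\xi(t/\tau),$$

where $P_x$ is the Taylor polynomial with initial derivatives $x$, and $\xi$ is a $(k-1)$-fold integrated Brownian motion started at zero. We write $\mathbf E^\circ_x$ for expectation under this dynamics.

Given $\Lambda,T>0$, let $\ell(z)=\min(z^2,\Lambda)$ and define

$$r(x,t)=\inf_\psi\mathbf E^\circ_x\,\ell\big(\tau^{-a/2}(y^{(j)}_t-\psi)\big),\qquad F=\int r(x,T\tau)\,\pi(dx).$$

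The infimum is over functions of the spikes in $[0,t]$. Thus the *local risk* $F$ is the truncated error of an observer who was told the exact state a time $T\tau$ ago. We will show that it governs both tasks.

The symbol $o(1)$ refers to $\tau\to0$ with the other parameters fixed. Constants $c$ depend on neither $\tau$ nor the code. We use three standard facts about total variation (TV) distance; see [18] for the underlying likelihood formulas.

- **(G)** Removing an adapted drift $\delta_s$ from the equation for $y^{(k-1)}$ changes the joint law of state and spikes by at most $(\mathbf E\int\delta_s^2\,ds)^{1/2}$ in TV. This follows from Girsanov's theorem and Pinsker's inequality, and also holds conditionally on the past.
- **(P)** Poisson processes with intensities $\lambda,\tilde\lambda$ differ in TV by at most $\int|\lambda-\tilde\lambda|$, and by at most $\big(\int(\lambda^{1/2}-\tilde\lambda^{1/2})^2\big)^{1/2}$.
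- **(B)** Changing the joint law of target and data by $\eta$ in TV changes every risk under $\ell$, including the Bayes risk, by at most $\Lambda\eta$.

### 2.1 A Lower Bound for All Controllers

For control, put $u_t=U_t+KX_t$. For estimation, put $u_t=0$. In both cases $dX=(A_*X+Bu)\,dt+B\,dW$. Completing the square in the control cost gives

$$\mathbf E\int_0^t(X^\top QX+RU^2)\,ds=tJ_0+R\,\mathbf E\int_0^tu_s^2\,ds+\mathbf E X_0^\top SX_0-\mathbf EX_t^\top SX_t. \tag{1}$$

Let $\langle\cdot\rangle$ denote the upper limit of time averages along a given sequence of horizons tending to infinity.

**Lemma 1.** *Consider any family of codes and controllers with $\langle\mathbf Eu_t^2\rangle=o(1)$. Then:*

*(a) The TV distance between the law of $X_t$ and $\pi$ has time average $o(1)$.*

*(b) Consider the law of the state and spikes on $[t-T\tau,t]$, conditional on the whole past up to $t-T\tau$. Its expected TV distance from the free law started at $X_{t-T\tau}$ has time average $o(1)$.*

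*Proof.* Let $X^*$ be a stationary solution with the same noise and with $u=0$. Stability of $A_*$ gives $\langle\mathbf E|X-X^*|^2\rangle\le c\langle\mathbf Eu^2\rangle$. The unit-time transition kernel of $X^*$ is a nondegenerate Gaussian, so it is Lipschitz in TV as a function of its starting point. By (G), the distance in (a) is at most

$$\Big(\mathbf E\int_{t-1}^tu_s^2\,ds\Big)^{1/2}+c\,\mathbf E|X_{t-1}-X^*_{t-1}| .$$

Averaging proves (a). For (b), remove the drift $B^\top A_*X+u$ on the window. Its time-averaged second moment is bounded, so (G) gives $O(\sqrt{T\tau})$. ∎

**Proposition 1.** *For either task and all $\Lambda,T$, uniformly over codes,*

$$\tau^{-a}\mathcal E/w\ \ge\ F-o(1).$$

*Proof.* For estimation, condition on the past up to $t-T\tau$. Any estimator then becomes a function of the spikes in the window, and the claim follows from Lemma 1 and (B).

For control we have $a=1$, and we may assume $\mathcal E\le w\Lambda\tau$. Take a controller with excess cost at most $\mathcal E+\tau^2$. Its average control energy is finite and $A$ is stable, so $\mathbf E|X_t|^2$ is bounded along some sequence of horizons. Along that sequence, (1) gives

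$$R\langle\mathbf Eu^2\rangle\le\mathcal E+\tau^2 .$$

In particular, Lemma 1 applies.

Under the free law on the window, the coordinates $y^{(i)}_t$ with $i<k-1$ differ from their Taylor predictions by $O(\tau^{3/2})$ in $L^1$. Hence

$$u_t=K_{k-1}\big(y^{(k-1)}_t-\psi_t\big)+O(\tau^{3/2}),$$

where $\psi_t$ depends only on the past before the window and the spikes within it. Since $\ell$ is bounded and Lipschitz, Lemma 1 gives

$$\big\langle\mathbf E\,\ell\big(u_t/(K_{k-1}\sqrt\tau)\big)\big\rangle\ge F-o(1).$$

The result follows from $\ell(z)\le z^2$. ∎

### 2.2 Attaining the Bound with Dense Auxiliary Codes

The observer in the definition of $F$ is told a past state exactly. The next lemma shows that an approximate state is enough, with an accuracy that does not depend on $T$.

**Lemma 2.** *Consider a binary code and the free dynamics. Suppose that $x$ and $x'$ differ by at most $\beta$ natural units in each coordinate. For $t\ge\tau$, the two laws of $(X_t,\text{ spikes in }[0,t])$ differ in TV by at most*

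$$D(x)=c\beta+2\,\mathbf E^\circ_x\int_0^\tau n\big([y_s-c\beta\Delta,\ y_s+c\beta\Delta]\big)\,ds .$$

*Proof.* Let $\chi$ be the polynomial of degree at most $2k-1$ whose derivatives of orders $0,\dots,k-1$ equal $x'-x$ at time $0$ and vanish at time $\tau$. Extend it by zero after $\tau$. Then $|\chi|\le c\beta\Delta$ and $\int|\chi^{(k)}|^2\le c\beta^2$.

If $y$ starts from $x$, then by (G) the law of $y+\chi$ is within $c\beta$ of the free law from $x'$. The paths $y$ and $y+\chi$ agree after time $\tau$. To compare their spikes, use (P) and the bound $\sum_m|\lambda^m(z)-\lambda^m(z')|\le2n([z,z'])$ for $z\le z'$. ∎

**Proposition 2.** *Given $\varepsilon>0$ and $N<\infty$, there are $\Lambda,T$ with the following property. Take any family of binary codes with $\tau^bn(\mathbb R)\le N$ and local risks $F$. For small $\tau$, one can add at most $\varepsilon\tau^{-b}/\phi$ binary neurons so that the enlarged code satisfies*

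$$\tau^{-a}\mathcal E/w\ \le\ F+\varepsilon+o(1).$$

*Proof.* We add two populations. A coarse one prevents large errors, and a fine one occasionally reveals the state.

*Step 1: dense populations.* Given $h\in(0,1]$, divide $\mathbb R$ into $\lceil1/(h\Delta)\rceil$ bins of equal length in the variable $\arctan y$. Give each bin $\lceil\varepsilon h/(3\phi\tau)\rceil$ neurons that fire at rate $\phi$ inside it and are silent outside. This uses $(\varepsilon/3+o(1))\tau^{-b}/\phi$ neurons.

As in [2], the total rate does not depend on the stimulus. The spike times therefore form a Poisson process of rate $(1+o(1))\varepsilon h/(3\tau)$. We read each spike as the point of its bin nearest to zero, with error at most $ch\Delta(1+y^2)$.

Take spike times $t_1<\dots<t_k\le t$ with gaps at least $\eta$ and with $t-t_1\le m\eta$, where $m\ge1$. Let $\check y$ be the polynomial of degree at most $k-1$ through their readings. Then

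$$|\check y^{(i)}(t)-y^{(i)}_t|\le c\,m^k\eta^{-i}\Big[h\Delta\big(1+\sup_sy_s^2\big)+(m\eta)^{k-1}\sup_s|y_s^{(k-1)}-y_t^{(k-1)}|\Big], \tag{2}$$

with suprema over $[t_1,t]$. Indeed, interpolation reproduces the Taylor polynomial at $t$. The bracket bounds the reading errors and Taylor remainders, and the prefactor bounds the derivatives of the Lagrange basis.

*Step 2: the coarse estimate.* Use a population with $h=1$. Let $t_k$ be its last spike before $t$, and let $t_l$ be its last spike before $t_{l+1}-\tau$. Interpolation gives an estimate $\check X_t$. We set $\check X_t=0$ until enough spikes have occurred.

The ratio $(t-t_1)/\tau$ has exponential tails, uniformly in small $\tau$. Suppose all moments of $X_t$ and $U_t$ are bounded in time, and put

$$b_q=\limsup_{t\to\infty}\big(\|X_t\|_q+\|U_t\|_q\big).$$

Take $\eta=\tau$ in (2) and extend the suprema to $[t-m\tau,t]$. By the state equation, the bracket has limiting $L^{2q}$ norm at most $c_qm^{k+2}(1+b_{4q})^2\Delta$. Split according to the integer part of $(t-t_1)/\tau$ and apply Cauchy–Schwarz to each term. This gives

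$$\limsup_{t\to\infty}\|\check y_t^{(i)}-y_t^{(i)}\|_q\le c_{q,\varepsilon}(1+b_{4q})^2\,\tau^{k-i-1/2}. \tag{3}$$

Step 4 will construct a refined estimate $\psi_t$ of $y_t^{(j)}$. Our final estimate $\hat X_t$ agrees with $\check X_t$ except in coordinate $j$. There we take the point nearest to $\psi_t$ within $\sqrt\Lambda/2$ natural units of $\check y_t^{(j)}$.

*Step 3: the controller and large errors.* For estimation, $b_q$ does not depend on $\tau$. For control, let $\dot V=AV+BU$ with $V_0=0$. Then $V$ is known to the controller, and $X-V$ is the stationary uncontrolled process. Let $\Pi$ be the projection onto the ball of radius $\log(1/\tau)$, and use

$$U_t=-K\big(V_t+\Pi(\hat X_t-V_t)\big).$$

Then $\dot V=A_*V-BK\,\Pi(\hat X-V)$, so $V$ and $U$ are bounded by $c\log(1/\tau)$. By (3), every limiting $L^q$ norm of $\hat X-X$ is $o(1)$. Moreover,

$$|\Pi(\hat X-V)|\le|X-V|+|\hat X-X| .$$

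Stability of $A_*$ therefore improves the bound to $b_q\le c_q$ for small $\tau$, with $c_q$ independent of $\Lambda$ and $\psi$.

Apply (3) again and use the Gaussian tails of $X-V$. The projection is active with a limiting probability smaller than every power of $\tau$, and when it is inactive, $u=K(X-\hat X)$. The lower derivatives have errors $O(\tau^{3/2})$, so

$$\langle\mathbf Eu^2\rangle=K_{k-1}^2\big\langle\mathbf E|y^{(k-1)}-\hat y^{(k-1)}|^2\big\rangle+o(\tau)=O(\tau).$$

Thus Lemma 1 applies. By (1), in both tasks it suffices to bound the mean squared error of $\hat y^{(j)}$.

Let $\hat z$, $\check z$ and $z$ be the errors of $\hat y^{(j)}$, $\check y^{(j)}$ and $\psi$ in natural units. By construction,

$$\hat z^2\le\ell(z)+4\check z^2\,\mathbf 1\{|\check z|>\sqrt\Lambda/2\}. \tag{4}$$

The limiting fourth moment of $\check z$ is bounded independently of $\Lambda$. Fix $\Lambda$ so that the last term has time-averaged mean at most $\varepsilon/2$.

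*Step 4: the refined estimate.* Add a second dense population, with small $h$. Call $k$ consecutive spikes of this population a *burst* if their gaps lie in $[\delta\tau,2\delta\tau]$. For $k=1$ every spike is a burst.

At time $t$, find the first burst contained in $[t-T\tau,t-\tau]$, and let $s$ be its end. Interpolate its readings to obtain an estimate $x'$ of $X_s$. Take an estimator that attains $r(x',t-s)$ to within $\beta$, chosen measurably in its parameters. Apply it to the spikes of the original code in $(s,t]$, and call the result $\psi_t$. If there is no burst, put $\psi_t=0$.

The loss $\ell(z)$ is bounded and depends only on the window. By Lemma 1, we may evaluate it under the free dynamics started from $\pi$. Under this law the auxiliary spike times are independent of the state and of the original spikes. The constants below do not depend on $\beta,\delta,h,T$ once $\tau$ is small.

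By (2), the mean error of $x'$ given the spike times is at most $c(\delta^{1/2}+h\delta^{1-k})$ natural units. Given $\beta$, choose $\delta$ and then $h$ so that this error exceeds $\beta$ with probability at most $\beta$. Next choose $T$ so that a burst exists with probability at least $1-\beta$.

Condition on the past at $s$ and apply Lemma 2 twice, once to the chosen estimator and once to the Bayes risk. This gives

$$\mathbf E\,\ell(z)\le\mathbf E\,r(X_s,t-s)+2\Lambda\,\mathbf ED(X_s)+(2\Lambda+1)\beta ,$$

with the expectations on the right restricted to the event that a burst exists.

The first term is at most $F$, by the Markov property, since revealing $X_s$ at an independent time can only help. The position has a uniformly bounded density throughout the window, so

$$\mathbf ED(X_s)\le c\beta+c\beta\tau\Delta\,n(\mathbb R)\le c\beta(1+N).$$

Choosing $\beta$ small in terms of $\Lambda,N,\varepsilon$ gives $\mathbf E\ell(z)\le F+\varepsilon/2$. Together with (4), this proves the proposition. ∎

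Taking $\psi=\check y^{(j)}$ in Steps 1–3 shows that the coarse population alone achieves

$$\mathcal E=O(\tau^a)\quad\text{with } O(\tau^{-b})\text{ neurons.} \tag{5}$$

## 3 Optimal Populations for Estimation and Control

Let $\mathcal E_M^*$ be the infimum of $\mathcal E$ over all codes with $M$ neurons. A sequence of codes is *asymptotically optimal* if $\mathcal E/\mathcal E^*_M\to1$. The system, the task and $\phi$ stay fixed as $M\to\infty$.

**Theorem.** *In the setting of Section 1.1, there is a constant $\kappa\in(0,\infty)$, depending only on $k$ and $j$, such that the following hold for estimation and for control.*

*(i) Suppose that along a sequence of codes $n/(M\phi)$ converges vaguely to a measure $\rho$, whose absolutely continuous part has density $f$. Then*

$$\liminf_{M\to\infty}(M\phi)^\gamma\,\mathcal E\ \ge\ w\,\kappa\,\sigma^{2-\gamma}\int p\,f^{-\gamma}\,dy .$$

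*(ii) The optimal cost satisfies*

$$\lim_{M\to\infty}(M\phi)^\gamma\,\mathcal E^*_M=w\,\kappa\,\sigma^{2-\gamma}\Big(\int p^{1/(1+\gamma)}dy\Big)^{1+\gamma}=w\,\kappa\,\sigma^{2-\gamma}(2\pi\Sigma)^{\gamma/2}(1+\gamma)^{(1+\gamma)/2}.$$

*Binary codes attain this limit.*

*(iii) For every asymptotically optimal sequence, $n/(M\phi)$ converges weakly to the probability density proportional to $p^{1/(1+\gamma)}$. This is the centred Gaussian with variance $(1+\gamma)\Sigma$.*

Section 3.1 identifies $\kappa$ through a local problem, and Section 3.2 completes the proof.

### 3.1 The Trade-off Between Accuracy and Density of Neurons

We first split each neuron into layers, using

$$\lambda^m(y)=\int_0^\phi\mathbf 1\{\lambda^m(y)>u\}\,du .$$

Each layer is an interval, so a code defines a measure $\nu$ on intervals. We discard empty and one-point intervals. The flank measure $n$ places half the mass of each interval at each of its finite endpoints.

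Suppose every spike is labelled by its layer. Under the free dynamics, the observations are then conditionally Poisson with intensity $dt\,\nu(dI)\,\mathbf 1\{y_t\in I\}$. The original spikes can be simulated from these, so the corresponding local risk satisfies $F(\nu)\le F$. Equality holds for binary codes.

We now describe the small-scale structure of $\nu$ by a *pattern* $\mu$, together with a *size* measure $|\mu|$ on $\mathbb R$.

**First-order systems.** For $k=1$, a pattern is a measure on intervals, and $|\mu|$ is its flank measure. An observer starting at $\theta$ sees a Poisson process on $0\le t\le T$ with intensity $dt\,\mu(dI)\,\mathbf 1\{\theta+\xi(t)\in I\}$.

Put $d=\tau^{1/2}$. The pattern $\mu_\tau$ of a code is obtained from $\nu$ by dividing positions by $d$ and multiplying masses by $\tau$.

**Higher-order systems.** For $k\ge2$, the position travels a distance of order $\tau$ during the window, while its uncertainty is of order $\Delta\ll\tau$. Each flank is crossed quickly and measures $\xi$ at essentially one instant.

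A pattern is now a measure on pairs $(\theta',G)$. Here $\theta'\in\mathbb R$, and $G$ is a box $[0,\omega]$, a rising edge $[0,\infty)$, or a falling edge $(-\infty,0]$. The size $|\mu|$ is the marginal in $\theta'$, with edges given weight $1/2$. An observer starting at $\theta$ is told an independent velocity $v\sim\mathcal N(0,1)$ and sees a Poisson process of triples $(\theta',G,z)$ with intensity

$$\frac{\mu(d\theta',dG)\,dz}{|v|}\;\mathbf 1\{0\le t'\le T\}\;\mathbf 1\{\xi(t')-z\in G\},\qquad t'=\frac{\theta'-\theta}{v}. \tag{6}$$

Let $\varsigma$ be the standard deviation of $y'$ under $\pi$, and put $d=\varsigma\tau$ and $H=\log(1/\tau)$. The pattern $\mu_\tau$ of a code is formed as follows.

- An interval $[y_1,y_2]$ of length at most $2H\Delta$ becomes a box of width $(y_2-y_1)/\Delta$ at $y_1/d$.
- A longer interval becomes a rising edge at $y_1/d$ and a falling edge at $y_2/d$. Infinite endpoints are omitted.
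- All masses are multiplied by $\Delta/\varsigma$.

In both cases, let $\Psi(\mu,\theta)$ be the observer's Bayes risk for $\xi^{(j)}(T)$ under the loss $\ell$. The normalisations give

$$d\,|\mu_\tau|(I/d)=\tau^b\,n(I), \tag{7}$$

up to displacing the mass of $n$ by a distance $o(1)$.

**Lemma 3.** *Uniformly over $\nu$ with $\tau^bn(\mathbb R)\le N$,*

$$F(\nu)=\int p(y)\,\Psi(\mu_\tau,y/d)\,dy+o(1).$$

*Proof.* For $k=1$ this is exact, by Brownian scaling.

Let $k\ge2$, and put $\theta=y/d$ and $v=y'/\varsigma$ for the initial state $x$. Stationarity gives $\mathbf E_\pi[yy']=0$, so $v$ is standard normal and independent of $y$. Since the loss is bounded, it suffices to treat $x$ in a compact set on which $v\neq0$. By (B), we may also condition on $\sup_{[0,T]}|\xi|\le H$.

After this conditioning, the intensity of an interval depends on $\xi$ only while $P_x(t)$ is within $H\Delta$ of one of its endpoints. The other spikes carry no information and can be dropped. The same holds for the corresponding marks in (6).

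Give each remaining spike the mark $z=(y_*-P_x(t))/\Delta$. Here $y_*$ is the left endpoint of a short interval, or the nearby endpoint of a long one. On the window, $P_x'=\varsigma v(1+O(\tau))$, so this relabelling is invertible. The intensity of the marks is

$$(1+O(\tau))\,\frac{\mu_\tau(d\theta',dG)\,dz}{|v|}\,\mathbf 1\{0\le t/\tau\le T\}\,\mathbf 1\{\xi(t/\tau)-z\in G\},$$

where $|z|\le3H$ and $t/\tau=t'+O(H\tau^{1/2})$.

Let $\Omega$ be the modulus of continuity of $\xi$ at scale $cH\tau^{1/2}$. Given $\xi$, the $L^1$ distance from the retained part of (6) is at most

$$c\,(H\tau+\Omega)\,|\mu_\tau|([\theta-c,\theta+c])+cH\,|\mu_\tau|(E).$$

Here $E$ consists of two intervals of length $cH\tau^{1/2}$, centred at $\theta$ and $\theta+vT$.

Under $\pi$, the position has a bounded density given the other coordinates. By (7), an interval of length $l$ at a given offset from $\theta$ therefore has expected size at most $cNl$. The expected $L^1$ distance is thus at most $cN(\mathbf E\Omega+H^2\tau^{1/2})=o(1)$. Facts (P) and (B) finish the proof. ∎

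The risk $\Psi$ is *local*: changing a pattern only at distances greater than $l$ from $\theta$ changes $\Psi(\mu,\theta)$ by an amount that tends to zero as $l\to\infty$, uniformly in $\mu$. To see this, condition on $\sup|\xi|<l$ when $k=1$, or on $|v|T<l$ when $k\ge2$. The risk is also invariant under translating or reflecting the pattern together with the starting point. Reflection exchanges rising and falling edges.

A *mirror pattern* is obtained by repeatedly reflecting a finite pattern on a cell $(0,L)$ in the ends of the cell. For $k=1$, an interval that reaches one end is joined to its image, and intervals covering the whole cell are dropped. For $k\ge2$, each rising edge is paired with its falling image in the next cell to the right. Mirror patterns are therefore periodic and can be built from bounded intervals.

Let $\bar\Psi(\mu)$ be the average of $\Psi$ over a period, and let $\bar n(\mu)$ be the size per unit length. For $q>0$, define

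$$g(q;\Lambda,T)=\inf_{\mu\text{ mirror}}\big[q\,\bar\Psi(\mu)+\bar n(\mu)\big],\qquad g_*=\sup_{\Lambda,T}g(1;\Lambda,T),$$

$$\kappa=\gamma^\gamma\Big(\frac{g_*}{1+\gamma}\Big)^{1+\gamma}. \tag{8}$$

These definitions involve only $k$ and $j$. We show in Section 3.2 that $0<\kappa<\infty$.

**Lemma 4.**

*(a) The function $g(q;\Lambda,T)$ is nondecreasing in $\Lambda$ and $T$, with limit $g_*q^{1/(1+\gamma)}$ as both tend to infinity.*

*(b) For any pattern and any cell $C$ of length $L$ whose ends are not atoms of $|\mu|$,*

$$q\int_C\Psi(\mu,\theta)\,d\theta+|\mu|(C)\ge L\big(g(q;\Lambda,T)-\eta_L\big),$$

*where $\eta_L\to0$ as $L\to\infty$, independently of $\mu$.*

*(c) The infimum defining $g$ may be restricted to patterns with finitely many atoms per period and no other mass.*

*Proof.* (a) Monotonicity in $\Lambda$ is clear. For $T'>T$, reveal the state of $\xi$ at time $T'-T$. What remains is the experiment of duration $T$ from a shifted starting point. For $k\ge2$, one sees this by subtracting the known Taylor polynomial from the marks. The shift does not affect averages over a period, so $\bar\Psi$ is nondecreasing in $T$.

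Next stretch time by a factor $s$, and stretch $\xi$, marks and box widths by $s^{k-1/2}$. For $k=1$, multiply positions by $s^{1/2}$ and masses by $s^{-1}$. For $k\ge2$, multiply positions by $s$ and masses by $s^{1/2-k}$. This gives an equivalent experiment with parameters $(s^a\Lambda,sT)$, risk $s^a\bar\Psi$ and size $s^{-b}\bar n$. Taking $s=q^{-1/(a+b)}$ yields

$$g(q;s^a\Lambda,sT)=q^{1/(1+\gamma)}g(1;\Lambda,T).$$

(b) Restrict the pattern to $C$ and reflect it. The resulting mirror pattern has $\bar n=|\mu|(C)/L$. By locality and symmetry, its risk $\bar\Psi$ differs from $L^{-1}\int_C\Psi$ by an amount tending uniformly to zero.

(c) For $k\ge2$, delete the boxes above a large width, which have arbitrarily small mass per period. In both cases, round positions and widths to a fine grid, keeping interior positions inside the cell. This does not increase the size.

After discarding events of small probability, $\sup|\xi|$, $|v|$ and $1/|v|$ are bounded. Drop the observations whose intensity does not depend on $\xi$, as in Lemma 3. For the others, the $L^1$ change in intensity, averaged over $\xi$ and $\theta$, tends to zero with the deleted mass and the grid spacing. Merging labels that now have the same position and shape loses no information. Apply (P) and (B). ∎

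### 3.2 Allocating Neurons Across the Stimulus Space

We now prove the theorem.

**Lower bound.** Set $\tau=(M\phi)^{-1/b}$, so that $\tau^{-a}=(M\phi)^\gamma$ and $\tau^bn\to\rho$. Fix a compact interval $I$. Divide $I/d$ into cells of length $L$, avoiding atoms and discarding the two incomplete end cells. Sum Lemma 4(b) over the cells, use (7), and let first $M$ and then $L$ tend to infinity. This gives

$$\liminf_{M\to\infty}\int_I\Psi(\mu_\tau,y/d)\,dy\ \ge\ \frac{|I|\,g(q;\Lambda,T)-\rho(I)}q .$$

Take finitely many compact intervals $I_i$ with disjoint interiors, and put $p_i=\min_{I_i}p$. Apply the last bound with a separate value $q_i$ on each interval, and combine it with Proposition 1 and Lemma 3. Then let $\Lambda,T\to\infty$ and optimise each $q_i$. By Lemma 4(a) and (8),

$$\liminf\frac{(M\phi)^\gamma\mathcal E}{w}\ge\sum_ip_i\sup_{q>0}\frac{|I_i|\,g_*q^{1/(1+\gamma)}-\rho(I_i)}{q}=\kappa\sum_ip_i|I_i|\Big(\frac{\rho(I_i)}{|I_i|}\Big)^{-\gamma}.$$

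Refine and extend the partition. Lebesgue's differentiation theorem and Fatou's lemma give (i).

Every sequence of the measures $n/(M\phi)$ has a vaguely convergent subsequence, and $\int f\le1$. Hölder's inequality gives

$$\int p\,f^{-\gamma}\ \ge\ \Big(\int p^{1/(1+\gamma)}\Big)^{1+\gamma}, \tag{9}$$

with equality only when $f$ is the normalised density $p^{1/(1+\gamma)}$. This proves the lower bound in (ii). Comparison with (5) also shows that $g_*<\infty$.

**Upper bound.** Put $Z=g_*\int p^{1/(1+\gamma)}$ and fix $\varepsilon\in(0,1)$. Take $\Lambda,T$ from Proposition 2 with $N=Z+2$.

Choose a compact interval whose complement has $p$-mass less than $\varepsilon/\Lambda$. Partition it into small intervals $I_i$, and put $q_i=\max_{I_i}p$. If the partition is fine enough, Lemma 4(a) and (c) give mirror patterns $\mu_i$, with finitely many atoms per period, such that

$$\sum_i|I_i|\big(q_i\bar\Psi(\mu_i)+\bar n(\mu_i)\big)\le Z+\varepsilon .$$

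Fill each $I_i$ with whole periods of $\mu_i$, reversing the construction of $\mu_\tau$. For $k\ge2$, a box $(\theta',[0,\omega])$ becomes the interval $[d\theta',d\theta'+\Delta\omega]$, and a pair of edges becomes the interval between them. For small $\tau$, these intervals have exactly the intended pattern.

Round the rate of each interval up to a multiple of $\phi$, so that it is realised by identical binary neurons. Rounding up cannot increase $F$, because spikes can be thinned. It adds $O(1/d)=o(\tau^{-b})$ neurons. If $M_\tau$ is the number of neurons used, Lemma 3 and locality give

$$F\le\sum_i|I_i|\,q_i\bar\Psi(\mu_i)+\varepsilon+o(1),\qquad \tau^b\phi M_\tau\to\sum_i|I_i|\,\bar n(\mu_i).$$

Now apply Proposition 2. There are numbers $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2\le Z+5\varepsilon$ such that, for all small $\tau$, a binary code with at most $\alpha_2\tau^{-b}/\phi$ neurons has $\mathcal E\le w\alpha_1\tau^a$. Given $M$, set $\tau^b=\alpha_2/(M\phi)$. The weighted arithmetic–geometric mean inequality gives

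$$(M\phi)^\gamma\mathcal E\le w\,\alpha_1\alpha_2^\gamma\le w\,\gamma^\gamma\Big(\frac{Z+5\varepsilon}{1+\gamma}\Big)^{1+\gamma}.$$

Letting $\varepsilon\to0$ proves (ii).

**Positivity of $\kappa$.** Take $\Lambda=T=1$. Compare the spikes driven by $P_x+\Delta\xi$ with those driven by $P_x$ alone. The latter carry no information about $\xi$, so their Bayes risk is

$$c_0=\inf_z\mathbf E\,\ell(\xi^{(j)}(1)-z)>0 .$$

For $x\sim\pi$, the variable $P_x(t)$ has a bounded density and is independent of $\xi$. By (P), the two experiments differ on average by at most $c\tau\Delta\,n(\mathbb R)\le c\tau^bM\phi$. Choose $\tau^bM\phi$ to be a small enough constant. Then $F\ge c_0/2$ for every code, and Proposition 1 gives $\mathcal E^*_M\ge c'M^{-\gamma}$ with $c'>0$. Hence $\kappa>0$.

**The limiting allocation.** Along an asymptotically optimal sequence, (i) and (ii) force equality in (9) for every vague limit $\rho$. Its density $f$ then has mass one, so $\rho$ has no singular part and no mass escapes to infinity. This proves (iii) and completes the proof of the theorem. ∎

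### 3.3 The Cost of Using the Wrong Code

Suppose the flanks converge to a centred Gaussian with variance $x\Sigma$. By (i) and (ii), the cost asymptotically exceeds the optimum by at least the factor

$$\Phi_\gamma(x)=\frac{x^{\gamma/2}\,(1-\gamma/x)^{-1/2}}{(1+\gamma)^{(1+\gamma)/2}}\qquad(x>\gamma).$$

For $x\le\gamma$ the factor is infinite. The function $\Phi_\gamma$ decreases to its minimum $1$ at $x=1+\gamma$ and then increases.

**Corollary.** *Suppose the state cost is $qy^2$ with $q>0$. Let $\Sigma_e$ be the position variance without control, and $\Sigma_c$ the variance under optimal full-information control.*

*(a) No sequence of codes is asymptotically optimal for both control and position estimation.*

*(b) For $k=2$, a sequence that is asymptotically optimal for control has a position estimation error asymptotically at least $1.36$ times the optimum. If $\Sigma_c\le\frac67\Sigma_e$, this ratio tends to infinity.*

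*(c) For $k=2$, a sequence that is asymptotically optimal for position estimation has an excess control cost asymptotically at least $\Phi_{2/5}\big(11\Sigma_e/(5\Sigma_c)\big)>1$ times the optimum, whatever the controller.*

*Proof.* Comparison with zero control gives $q\Sigma_c+R\,\mathbf E_\pi(KX)^2\le q\Sigma_e$, so $\Sigma_c<\Sigma_e$. The exponent $\gamma$ for control is at most the one for position estimation. The two limits in (iii) therefore differ, which proves (a).

For $k=2$, these limits have variances $7\Sigma_c/5$ and $11\Sigma_e/5$. Substitute them into $\Phi_{6/5}$ and $\Phi_{2/5}$ respectively, and note that $\Phi_{6/5}(7/5)>1.36$. ∎

Tuning curves that stay smooth lose in the exponent itself.

**Proposition 3.** *Suppose each $\sqrt{\lambda^m}$ is absolutely continuous and*

$$\sum_m\int\big((\sqrt{\lambda^m})'\big)^2dy\le\mathcal J_M,\qquad\mathcal J_M\to\infty .$$

*Then there is $c'>0$ such that $\mathcal E\ge c'\mathcal J_M^{-a/(2k)}$ for large $M$.*

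*Proof.* Repeat the positivity argument with the unlabelled spikes and the second bound in (P). Use the inequality $\int|h(y+z)-h(y)|^2dy\le z^2\int(h')^2$ with $h=\sqrt{\lambda^m}$. The mean TV distance is then at most $c(\tau\Delta^2\mathcal J_M)^{1/2}$. Choose $\tau^{2k}\mathcal J_M$ to be a small constant and apply Proposition 1. ∎

For Gaussian curves with widths at least $l$, the sum is at most $cM\phi/l$. With widths bounded below, the excess cost of controlling the oscillator is therefore at least of order $M^{-1/4}$, against the optimal $M^{-2/5}$. Reaching the optimal order requires the smallest width to be $O(M^{-3/5})$.

## 4 Conclusion and Discussion

We have determined the leading-order cost and the allocation of optimal unimodal Poisson codes for a stable linear system observed through its position. The difference between control and estimation found in [2] survives optimisation over all such codes and all controllers. It appears in steady state and with a one-dimensional stimulus, and for $k\ge2$ it changes the exponents.

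The proof shows why. Proposition 1 and Proposition 2 reduce control to estimating the highest derivative of the ideally controlled system, so probing brings no gain at leading order. Neurons tuned to position estimate this derivative poorly, and its error responds only weakly to extra neurons. A code for control therefore follows the stimulus density more closely than a code for position estimation. As $k$ grows, the power for control tends to $1$, while the power for position estimation tends to $1/3$.

The results are asymptotic, and we have not evaluated $\kappa$ or identified the best local pattern in (8). We have assumed that firing rates may fall to zero. Compulsory spontaneous activity, unstable systems and neurons tuned jointly to several coordinates are not covered. Within the model, the theorem predicts an allocation of tuning flanks that depends only on the task, the order of the dynamics and the stimulus distribution during that task.
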